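# A smoothness barrier for integrated conditional log-quantile estimators of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional tail index can be estimated by pooling the responses observed near a point and integrating their log-quantiles against a weight. We determine how fast such estimators can converge, in the worst case and up to logarithmic factors, when the conditional log-quantile function has Hölder smoothness $\beta>1$ in the covariate. A second-order bound is imposed at the target point only, and the slope of the log-quantile function is $\eta$-Hölder there, with $0\le\eta\le1$. We allow any level weight of bounded total variation and any bounded local smoother with a nonrandom bandwidth, provided neither depends on the responses. This class contains a rate-optimal estimator if and only if $\beta\le(4+\eta+\sqrt{\eta^2+8})/2$. For $\eta=0$ the threshold is $2+\sqrt2$; the Zipf estimator is then optimal exactly up to $(3+\sqrt5)/2$, and the Hill estimator for no $\beta>1$. Smoothing the log-responses at a fixed scale restores the optimal rate for every $\beta$.

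**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62C20.

**Keywords:** Heavy-tailed distribution, conditional tail index, random covariate, lower bound, saturation.

## 1 Introduction

Many estimators of the tail index $\gamma$ of a heavy-tailed distribution are weighted integrals of the empirical log-quantile function. Examples are the estimator of Hill [13], the Zipf estimator of Kratz and Resnick [14] and Schultze and Steinebach [16], and the kernel estimators of Csörgő et al. [4]. Without covariates, the choice among them is a matter of constants. Under a second-order bound with parameter $\rho<0$, the Hill estimator already has the optimal rate $n^{-1/(2+1/|\rho|)}$ of Hall and Welsh [12].

When $\gamma$ depends on a covariate, the usual approach is to apply such an estimator locally. See Gardes and Girard [7, 8] for fixed designs, Daouia et al. [5] and Goegebeur et al. [10] for random designs, and Bladt et al. [1] for time series. Our starting point is the paper of Gardes and Stupfler [9], who integrate the log-quantiles of the responses in a moving window against a general weight. They control the effect of the covariate through the oscillation of the conditional log-quantile function. For a $d$-dimensional covariate and a Hölder exponent $b$, they obtain essentially the rate $n^{-r(b)}$, where
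$$r(b)=\frac1{2+1/|\rho|+d/b}.$$
An oscillation bound only allows $b\le1$, unless the log-quantile function is flat at the target point. Li and Peng [15] recently obtained a smoothing bias of second order for a kernel Hill estimator in a time-varying model, under a second-order condition that is uniform in time.

We ask how far the approach of [9] can go when the log-quantile function is $\beta$-smooth in the covariate, with $\beta>1$. This is the standard assumption of local polynomial quantile regression; see Chaudhuri [2] and Guerre and Sabbah [11]. As in [9], no uniformity in the covariate is required of the second-order condition. One might expect a kernel of high order to deliver $r(\beta)$, and the weight to affect only the constants. Both expectations are false.

Suppose that the slope of the log-quantile function is merely bounded across covariate values, and put $\kappa=2-1/\beta$. Up to logarithms, and for tuning parameters that do not depend on the responses, we prove the following.

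* The best worst-case exponent is $r(\kappa)$ for the Hill weight and $r(\min(\beta,\kappa+1))$ for the Zipf weight.
* Over all level weights of bounded total variation and all bounded local smoothers with nonrandom bandwidths, the best exponent is $r(\min(\beta,2\kappa))$. This holds even if the weights and smoothers change with $n$.
* The minimax exponent is $r(\beta)$, and a simple modification of the estimator attains it.

The whole class therefore fails beyond $\beta=2+\sqrt2$. If the slope is Lipschitz, which is the strongest Hölder condition on it in [9] that does not force flatness, the barrier moves to $\beta=4$.

To our knowledge, these separations and the barrier are new. The bound $r(\beta)$ for arbitrary estimators is a routine combination of the arguments of Hall and Welsh [12] and Stone [17], and serves as a benchmark. Proving a lower bound for a class of procedures follows the example of the results on linear estimators in Donoho and Johnstone [6]. Our modified estimator is a double-kernel estimator in the sense of Yu and Jones [18], except that the bandwidth in the response does not tend to zero.

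The model and the estimators are introduced in Section 2. Section 3 contains the results, and Section 4 some concluding remarks. The proofs are in the Appendix.

## 2 Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $Y>0$. The covariate takes values in the unit ball of $\mathbb R^d$ and has a fixed density $f$, bounded away from $0$ and $\infty$ on that ball. The target point is $0$.

Write $q(\alpha|x)$ for the conditional quantile of order $1-\alpha$, and set
$$Q(s,x)=\log q(e^{-s}|x),\qquad s\ge0.$$
We may then write $Z:=\log Y=Q(E,X)$, where $E$ is standard exponential and independent of $X$. We assume that each $Q(\cdot,x)$ is increasing and locally absolutely continuous on $[0,\infty)$, with derivative $Q'(s,x)\to\gamma(x)>0$ as $s\to\infty$. In the notation of [9], $Q'(s,x)=\gamma(x)+\Delta(e^s|x)$.

Fix $\beta>1$, $\eta\in[0,1]$, $\rho<0$ and $L\ge2$, and let $p=\lceil\beta\rceil-1$. The norm $\|\cdot\|_\beta$ is the maximum of the sup norms of the partial derivatives of order at most $p$ and of the $(\beta-p)$-Hölder seminorms of those of order $p$. Our model $\mathcal P$ consists of the laws such that, for all $s\ge0$ and all $x$:

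**(M1)** $1/L\le Q'(s,0)\le L$ and $|Q'(s,0)-\gamma(0)|\le Le^{\rho s}$.

**(M2)** $|Q'(s,x)-Q'(s,0)|\le L|x|^\eta$.

**(M3)** $\|Q(s,\cdot)-Q(s,0)\|_\beta\le L(1+s)$.

Condition (M1) is a second-order bound at the target point. Condition (M2) corresponds to the Hölder conditions on $\gamma$ and $\Delta$ in [9, Section 3.2]; for $\eta=0$ it only says that $Q'$ is bounded. Condition (M3) is the additional smoothness that we wish to exploit.

We now define the estimators. Let $h=h_n\in(0,1]$ be nonrandom, put $N=nh^d$, and let $W_1,\dots,W_n$ be real functions of the covariates. Throughout, $K$ is a fixed constant.

**(A1)** With probability tending to 1, $\sum_iW_i=1$ and $|W_i|\le KN^{-1}\mathbb I\{|X_i|\le h\}$ for all $i$.

This covers the moving window, bounded compactly supported kernels of any order, and local polynomials. The conditional survival function and log-quantile function are estimated by
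$$\widehat S(z)=\sum_{i=1}^nW_i\,\mathbb I\{Z_i>z\},\qquad \widehat Q(\alpha)=\int_{\mathbb R}\big(\mathbb I\{\widehat S(z)>\alpha\}-\mathbb I\{z<0\}\big)\,dz .$$
For nonnegative weights, $\widehat Q$ is the usual generalized inverse. For signed weights, it is the inverse of the monotone rearrangement, as in Chernozhukov et al. [3].

**(A2)** $\Psi$ is a signed measure on $(0,1/2]$ with total mass $0$, which may depend on $n$ and on the covariates. With probability tending to 1, its total variation is at most $K$.

The *integrated log-quantile estimator* is
$$\widehat\gamma=\int\widehat Q(\alpha)\,\Psi(d\alpha)=\int_{\mathbb R}G(\widehat S(z))\,dz,\qquad G(y):=\Psi((0,y)).\tag{1}$$
The second equality is Fubini's theorem, and $G$ vanishes outside $(0,1/2]$.

The estimators of [9] are of this form. They use $W_i\propto\mathbb I\{|X_i|\le h\}$, a level $u$ depending on the covariates, and $G(y)=(y/u)\Phi(y/u)$ on $(0,u]$, where $\Phi$ is a nonincreasing density. Condition (A2) retains only the bound on the total variation required there.

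To describe particular weights, write
$$G(y)=g(\log(u/y)),\qquad y>0,\tag{2}$$
where $g=0$ on $(-\infty,0)$ and $u\in(0,1/2]$ may depend on the covariates. For an integer $\sigma\ge0$, we say that the weight has *order* $\sigma$ if $g$ is a fixed function, infinitely differentiable on $[0,\infty)$, such that $\int g=1$, every derivative $g^{(i)}(v)$, $i\ge0$, is $O(e^{-3v/4})$, and
$$g^{(i)}(0)=0\ \text{ for } i<\sigma,\qquad g^{(\sigma)}(0)\ne0.$$

The Hill weight $g(v)=e^{-v}$ has order 0. The Zipf weight $g(v)=ve^{-v}$ has order 1, as do the weights $\Phi(t)\propto1-t^\theta$ used in the simulations of [9]. The log-gamma weight $g(v)=v^\sigma e^{-v}/\sigma!$ of [8] has order $\sigma$.

Finally, fix an infinitely differentiable probability density $\varphi$ supported in $[-1,1]$. The *smoothed estimator* $\widetilde\gamma$ is obtained by replacing $\widehat S$ with $\widehat S*\varphi$ in (1).

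## 3 Asymptotic properties

### 3.1 Main results

Put $\ell=\log n$ and
$$\kappa=1+\frac{\beta-1}{\max(1,\beta-\eta)}\in(1,2],\qquad b_\sigma=\min(\beta,\ \kappa+\sigma,\ 2\kappa).$$
Note that $\kappa\le\beta$, and that $b_\sigma=\min(\beta,2\kappa)$ for $\sigma\ge2$. We begin with the lower bounds.

**Theorem 1.** *The inequality*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ P\big(|\widehat\gamma-\gamma(0)|>n^{-r(b)}\ell^{-2}\big)>0\tag{3}$$
*holds in each of the following cases:*

*i) $b=\beta$, and $\widehat\gamma$ is any estimator;*

*ii) $b=\min(\beta,2\kappa)$, and $\widehat\gamma$ is any estimator (1) satisfying (A1) and (A2);*

*iii) $b=b_\sigma$, and $\widehat\gamma$ is any estimator (1) satisfying (A1) whose weight has order $\sigma$.*

To attain the exponent $r(b)$, we take $h=n^{-r(b)/b}$ and add one condition.

**(A3)** With probability tending to 1, $K^{-1}\le u\,n^{r(b)/|\rho|}\le K$, and
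$$\Big|\sum_iW_iX_i^\nu\Big|\le Kn^{-r(b)}h^{|\nu|-1}\quad\text{for all multi-indices with }1\le|\nu|\le p .$$

**Theorem 2.** *Let the weight have order $\sigma$. Assume that $h=n^{-r(b)/b}$ and that (A1) and (A3) hold. Then, for some constant $C$:*

*i) if $b=b_\sigma$, then $\sup_{P\in\mathcal P}P(|\widehat\gamma-\gamma(0)|>n^{-r(b)}\ell^C)\to0$;*

*ii) if $b=\beta$, then $\sup_{P\in\mathcal P}P(|\widetilde\gamma-\gamma(0)|>n^{-r(b)}\ell^C)\to0$.*

Weights satisfying these assumptions always exist (see Section 3.2). Hence $r(\beta)$ is the minimax exponent, and all three bounds in Theorem 1 are sharp up to logarithms. Solving $\beta\le\kappa$, $\beta\le\kappa+1$ and $\beta\le2\kappa$ gives the following.

**Corollary 1.** *Under (A1) and (A2), the minimax rate over $\mathcal P$ can be reached, up to logarithms, exactly in the following ranges of $\beta>1$.*

| Estimators | Optimal if and only if | $\eta=0$ | $\eta=1$ |
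|---|---|---|---|
| Order 0 (Hill) | $\beta\le1+\eta$ | never | $\beta\le2$ |
| Order 1 (Zipf) | $\beta\le\frac12\big(3+\eta+\sqrt{\eta^2-2\eta+5}\big)$ | $\beta\le\frac{3+\sqrt5}2$ | $\beta\le3$ |
| Best estimator (1) | $\beta\le\frac12\big(4+\eta+\sqrt{\eta^2+8}\big)$ | $\beta\le2+\sqrt2$ | $\beta\le4$ |
| Smoothed estimator | always | always | always |

In particular, no estimator in the class has a worst-case exponent above $r(4)$, however large $\beta$ is.

### 3.2 Discussion of the hypotheses

Let $U(v)$ be the vector of monomials of degree at most $p$. The local polynomial weights are
$$W_i=N^{-1}U(0)^\top\Gamma^{-1}U(X_i/h)\,\mathbb I\{|X_i|\le h\},\qquad \Gamma=N^{-1}\sum_{|X_i|\le h}U(X_i/h)U(X_i/h)^\top .$$
Since $f$ is bounded below, Chebyshev's inequality shows that the smallest eigenvalue of $\Gamma$ stays bounded away from $0$ with probability tending to 1 when $N\to\infty$. So (A1) holds, and the moments in (A3) vanish.

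If $\beta\le2$ and $f$ is Lipschitz, the plain moving window also satisfies (A3), because $\sum_iW_iX_i=O_P(h^2+hN^{-1/2})$. The separation is thus already present among the estimators of [9]. For instance, let $d=1$, $\rho=-1$, $\beta=2$ and $\eta=0$. The first-order analysis of [9] yields the exponent $r(1)=1/4$. The best exponent of the Hill estimator is $3/11$, while the Zipf estimator reaches the minimax exponent $2/7$.

The laws used to prove Theorem 1 have exactly Pareto tails beyond the level $s=2\ell$. Adding $\frac12e^{\rho s}\mathbb I\{s>2\ell\}$ to $Q'$ keeps them in $\mathcal P$ and changes the law of the sample by at most $1/n$ in total variation. The theorem therefore remains true if the second-order condition of [9] is also required at every $x$. What these laws do not satisfy is a bound like (M1) *uniformly* in $x$, and we make no claim about that smaller model.

The idea behind the barrier is as follows. The covariate shifts $Z$ by $x_1$ and adds to its quantile function a ripple of wavelength $h$ and amplitude $h^{\kappa-1}x_1$. At a fixed quantile level, both effects are nearly linear in $x$. However, $\widehat S$ averages at a fixed response value, where the shift turns the ripple into an oscillation in $x$ at the scale of the window. No smoother can remove this at all frequencies, so a ripple of relative size $h^\kappa$ survives.

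A weight of order $\sigma$ damps the linear effect of this ripple to $h^{\kappa+\sigma}$. Inverting $\widehat S$ also produces a non-oscillating term of size $h^{2\kappa}$. For a suitable envelope of the ripple, this term is affine in $s$. It then looks like a change of tail index, which no useful weight can ignore. Convolution with $\varphi$ removes the ripple before the inversion, and it only rescales a Pareto tail.

## 4 Concluding remarks

In the model $\mathcal P$, the weight of an integrated log-quantile estimator affects its rate of convergence, and weights of order two already achieve the best exponent of the class. Further progress requires changing the estimator itself, and one fixed convolution is enough.

Our bounds are worst-case bounds, and we have not determined the logarithmic factors. Theorem 1 ii) and iii) do not cover bandwidths or weights selected from the responses. Theorem 2 uses the values of $\beta$, $\eta$ and $\rho$, so adaptation is not addressed here.

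## Appendix

Given $b\in(1,\beta]$, we write
$$\varepsilon=n^{-r(b)},\qquad h_0=\varepsilon^{1/b},\qquad\text{so that}\quad nh_0^d\,\varepsilon^{2+1/|\rho|}=1.\tag{4}$$
Constants do not depend on $n$ or on $P\in\mathcal P$, and $n$ is taken large.

Under (A1) the window is nonempty with probability tending to 1, so $N\to\infty$. The window therefore contains $O(N)$ covariates with probability tending to 1. We work on an event, determined by the covariates and of probability tending to 1, on which the assumed conditions hold and
$$\sum_i|W_i|\le C,\qquad \sum_iW_i^2\le C/N.$$
Let $\mathbb E_X$ denote expectation given the covariates, and put $S=\mathbb E_X\widehat S$. Then
$$\mathbb E_X(\widehat S(z)-S(z))^2\le\frac CN\sup_{|x|\le h}P(Z>z|X=x).\tag{5}$$

### A.1 Auxiliary results and their proofs

The first three lemmas are elementary.

**Lemma 1.** *If $t\ge0$ and $|\delta|\le1/2$, the Kullback–Leibler divergence of the law of $E+\delta(E-t)_+$ from that of $E$ is at most $e^{-t}\delta^2$.*

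**Proof.** The laws agree below $t$, and their excesses over $t$ are exponential. The divergence is therefore $e^{-t}(\delta-\log(1+\delta))$. ∎

**Lemma 2.** *Assume (A1) and (A2). Suppose that, for $|x|\le h$, $P(Z>z|X=x)$ is at most $Ce^{-z}$ and equals 1 for $z<-1$. Suppose also that $S\ge3/4$ on $[-1,1/8]$ and $-S'(z)\ge e^{-z}/2$ for $z\ge1/8$. If $k=Ne^{-t}\ge1$ and $t\ge1$, then*
$$\mathbb E_X\int_{-\infty}^t|G(\widehat S(z))-G(S(z))|\,dz\le Ck^{-1/2}.$$

**Proof.** By (A2), it suffices to treat $G=\mathbb I\{\cdot>\alpha\}$, uniformly in $\alpha\in(0,1/2]$. Let $S(z_\alpha)=\alpha$. For $z\ge-1$ we have $|S(z)-\alpha|\ge C^{-1}e^{-z}\min(1,|z-z_\alpha|)$. By (5) and Chebyshev's inequality, the two indicators differ with probability at most
$$\min\Big(1,\ \frac{Ce^z}{N\min(1,|z-z_\alpha|)^2}\Big).$$
The integral of this bound over $[-1,t]$ is $O(k^{-1/2}+k^{-1})$. For $z<-1$, we have $\widehat S=S=1$. ∎

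**Lemma 3.** *If $g$ has order $\sigma\ge1$ and $\sup|D|\le a\le1/2$, then*
$$\int_{\mathbb R}\big[g(v-\log(1+D(v)))-g(v)\big]dv=-\int_{\mathbb R} g'(v)D(v)\,dv+O(a^2).$$

**Proof.** The function $g$ is Lipschitz on $\mathbb R$, and $g'$ is integrable and of bounded variation. For $|t|\le2a$, the quantity $|g(v-t)-g(v)+tg'(v)|$ is at most $2a$ times the variation of $g'$ on $[v-2a,v+2a]$. This bound has integral $O(a^2)$. Conclude with $|\log(1+D)-D|\le a^2$. ∎

The next lemma shows that every smoother responds to one of finitely many frequencies. Let $V_i$ be the first coordinate of $X_i/h$, and put
$$m_j=\sum_iW_iV_i\,e^{-\mathrm ijV_i}.$$

**Lemma 4.** *Under (A1), there are constants $J$ and $c_0>0$ such that $\max_{1\le j\le J}|m_j|\ge c_0$ with probability tending to 1.*

**Proof.** Approximate a continuous, odd, $2\pi$-periodic truncation of $1/v$ uniformly by a sine polynomial $\tau(v)=\sum_{j\le J}\tau_j\sin(jv)$. In this way $\int_{-1}^1|1-v\tau(v)|\,dv$ can be made as small as we wish.

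Since $f$ is bounded, we can choose $\tau$ so that
$$KN^{-1}\sum_{|X_i|\le h}|1-V_i\tau(V_i)|$$
has mean at most $1/4$. Its variance is $O(1/N)$. Hence $\sum_iW_iV_i\tau(V_i)\ge1/2$ with probability tending to 1. The left-hand side equals $-\sum_j\tau_j\operatorname{Im}m_j$, and the result follows. ∎

We now construct the unfavorable laws. Assume that $\beta-\eta>1$ and $h\ge h_0$. Put $\varrho=h_0^{1/(\beta-\eta)}$, so that
$$\varrho^\beta=h_0\varrho^\eta,\qquad \varrho^{\beta-1}=h_0^{\kappa-1},\qquad h_0/\varrho\to0 .$$
Fix three infinitely differentiable functions:

* $\zeta$ is supported in $[-1,1]$, and $\zeta(t)=t$ for $|t|\le1/2$;
* $w_*$ vanishes on $(-\infty,0]$, and $w_*(t)=\sqrt t$ for $t\ge1$;
* $\chi$ vanishes on $(-\infty,1/4]$ and equals 1 on $[1/2,\infty)$.

For a nonrandom $s_1\asymp\ell$, define the envelope
$$w(z)=s_1^{-1/2}\chi(z)\,w_*(s_1-z).$$
It is supported in $[1/4,s_1]$. It is bounded uniformly in $n$, as is each of its derivatives.

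Write $\xi=h_0x_1/h$. For $1\le j\le J$, $\theta\in\mathbb R$ and a constant $c>0$, let $P_{j\theta}$ be the law under which $Z\ge\xi$ given $X=x$, and
$$P_{j\theta}(Z>z|X=x)=e^{\xi-z}+c\,\varrho^\beta\zeta(\xi/\varrho)\,e^{-z}w(z)\sin\Big(\frac{j(z-\xi)}{h_0}+\theta\Big),\qquad z\ge\xi.\tag{6}$$
Let $P_\flat$ be the law obtained for $c=0$, that is, $Z=E+\xi$ given $X=x$.

**Lemma 5.** *If $c$ is small enough, these laws belong to $\mathcal P$ and have $\gamma\equiv1$. For $z\ge h_0$, the corresponding functions $S$ are*
$$S_\flat(z)=Be^{-z},\qquad S_{j\theta}(z)=Be^{-z}\big\{1+a\,w(z)\sin(z/\lambda+\theta')\big\},\tag{7}$$
*where $B=1+O(h_0)$, $\lambda=h_0/j$, $a=ch_0^\kappa|m_j|/B$ and $\theta'=\theta+\arg m_j$.*

**Proof.** The perturbation in (6) vanishes at $z=\xi$. We have $Q(s,x)=\xi+y$, where $y$ solves
$$y-\log\big(1+c\varrho^\beta\zeta(\xi/\varrho)e^{-\xi}w(y+\xi)\sin(jy/h_0+\theta)\big)=s.$$
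The derivative of the left-hand side with respect to $y$ is
$$1+O\big(c\varrho^\eta|\zeta(\xi/\varrho)|\big)=1+O(c|x|^\eta).$$
For small $c$, (6) is thus a survival function and (M2) holds. Also $Q(s,0)=s$, and $Q'(s,x)=1$ for large $s$. This gives (M1) and $\gamma\equiv1$.

For (M3), substitute $y=s+h_0R$ and $\xi=\varrho t$. The equation becomes
$$R=h_0^{-1}\log\big(1+ch_0\varrho^\eta F(R,t)\big),$$
$$F(R,t)=\zeta(t)e^{-\varrho t}\,w(s+h_0R+\varrho t)\sin(js/h_0+jR+\theta).$$
The right-hand side of the first equation and each of its partial derivatives in $(R,t)$ are $O(c\varrho^\eta)$, uniformly in $s$. Implicit differentiation gives $\partial_t^iR=O(c\varrho^\eta)$ for $0\le i\le p+1$. Hence
$$\partial_\xi^i\big(Q(s,x)-s-\xi\big)=O(c\varrho^{\beta-i}).$$
Interpolating between $i=p$ and $i=p+1$, and using $h_0/h\le1$, we obtain $\|Q(s,\cdot)-s\|_\beta\le1+O(c)\le L$.

Finally, for a covariate $X_i$ in the window, $\xi=h_0V_i$ and $\varrho^\beta\zeta(\xi/\varrho)=h_0^\kappa V_i$. Summing (6) against the $W_i$ gives (7), with $B=\sum_iW_ie^{h_0V_i}$. ∎

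Define
$$\mathcal B_{j\theta}=\int_{\mathbb R}\big[G(S_{j\theta}(z))-G(S_\flat(z))\big]dz,\qquad I_t=\int\min(\log(1/\alpha),t)\,\Psi(d\alpha).$$
Fix an integer $M\ge3$ with $1+M(\kappa-1)>3\kappa$, and let $\Theta=\{2\pi i/M:0\le i<M\}$. The following lemma is the core of the argument.

**Lemma 6.** *Assume (A1) and (A2), and let $j\le J$ satisfy $|m_j|\ge c_0$.*

*i) There is a fixed bounded function $\omega$ on $[0,1]$, with integral 1, such that*
$$\frac1M\sum_{\theta\in\Theta}\mathcal B_{j\theta}=\frac{a^2}{4s_1}\Big(\int_0^1I_{s_1-t}\,\omega(t)\,dt+O(h_0)\Big)+O(h_0^{3\kappa}).$$

*ii) If the weight has order $\sigma\in\{0,1\}$ and $\log(1/u)\le s_1-2$, then*
$$\max_{\theta\in\Theta}|\mathcal B_{j\theta}|\ge C^{-1}h_0^{\kappa+\sigma}\ell^{-1/2}.$$

**Proof.** We have $a\asymp h_0^\kappa$ and $\lambda\asymp h_0$, so $a/\lambda\to0$. Thus $S_{j\theta}$ is decreasing on $[h_0,\infty)$, and it equals $1+O(h_0)$ to the left of $h_0$.

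For $\alpha\in(0,1/2]$, let $z_\theta(\alpha)$ solve $S_{j\theta}(z)=\alpha$, and let $z(\alpha)=\log(B/\alpha)>1/2$. Then
$$\mathcal B_{j\theta}=\int\big(z_\theta(\alpha)-z(\alpha)\big)\Psi(d\alpha).\tag{8}$$

i) Put $F_\theta(y)=y\,w(z(y))\sin(z(y)/\lambda+\theta')$. Then $z_\theta(\alpha)=z(y)$, where $y+aF_\theta(y)=\alpha$. Lagrange's formula gives the Taylor coefficients of $z_\theta(\alpha)$ in $a$:
$$z_\theta(\alpha)-z(\alpha)=\sum_{i=1}^{M-1}\frac{(-a)^i}{i!}\frac{d^{i-1}}{d\alpha^{i-1}}\Big[-\frac{F_\theta(\alpha)^i}{\alpha}\Big]+O\big(\lambda(a/\lambda)^M\big).\tag{9}$$
To check that the remainder is uniform in $\alpha$ and $\theta$, write $z_\theta(\alpha)=z(\alpha)+\lambda R$ and $a=\lambda t$. Then
$$R=\lambda^{-1}\log\big(1+\lambda t\,w(z(\alpha)+\lambda R)\sin(z(\alpha)/\lambda+R+\theta')\big).$$
For small $t$, this defines $R$ as a function of $t$ whose derivatives of each order are uniformly bounded. By the choice of $M$, the remainder in (9) is $O(h_0^{3\kappa})$.

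For $i<M$, the average of $\sin^i(\cdot+\theta)$ over $\Theta$ is a constant $c_i$, with $c_1=0$ and $c_2=1/2$. The average of the $i$th term of (9) is therefore
$$-\frac{(-a)^ic_i}{i!}\,\frac{d^{i-1}}{d\alpha^{i-1}}\big[\alpha^{i-1}w(z(\alpha))^i\big].$$
This no longer involves $\lambda$. It is $O(a^i)$, since the derivative is a fixed linear combination of derivatives of $w^i$ at $z(\alpha)$. Keeping the term $i=2$, we get
$$\frac1M\sum_{\theta\in\Theta}\big(z_\theta(\alpha)-z(\alpha)\big)=\frac{a^2}{4s_1}H(z(\alpha))+O(h_0^{3\kappa}),$$
where
$$H(z)=-(w_*^2)'(s_1-z)-w_*^2(s_1-z).$$

The function $H$ equals $z-s_1-1$ for $z\le s_1-1$ and vanishes for $z\ge s_1$. So $\omega(t)=-H''(s_1-t)$ is a fixed function supported in $[0,1]$, with integral 1. Moreover,
$$H(z)-\int_0^1\min(z,s_1-t)\,\omega(t)\,dt$$
is constant in $z$. Now integrate against $\Psi$. This measure has mass zero, $H$ is Lipschitz, and $z(\alpha)=\log(1/\alpha)+O(h_0)$. The claim follows from (8).

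ii) Let $v_0=\log(B/u)$. Then $v_0\in[1/2,s_1-1]$, so $w(v_0)\ge s_1^{-1/2}$.

Suppose first that $\sigma=0$. The image of $\Psi$ under $\alpha\mapsto z(\alpha)$ has an atom $-g(0)$ at $v_0$ and density $-g'(z-v_0)$ on $(v_0,\infty)$. The first-order version of (9) reads
$$z_\theta(\alpha)-z(\alpha)=a\,w(z(\alpha))\sin(z(\alpha)/\lambda+\theta')+O(a^2/\lambda).$$
Using (8) and one integration by parts,
$$\mathcal B_{j\theta}=-g(0)\,a\,w(v_0)\sin(v_0/\lambda+\theta')+O(a\lambda+a^2/\lambda).$$

If $\sigma=1$, Lemma 3 and two integrations by parts give
$$\begin{aligned}\mathcal B_{j\theta}&=-a\int_{v_0}^\infty g'(z-v_0)w(z)\sin(z/\lambda+\theta')\,dz+O(a^2)\\&=-g'(0)\,a\lambda\,w(v_0)\cos(v_0/\lambda+\theta')+O(a\lambda^2+a^2).\end{aligned}$$

In both cases the remainder is smaller than $h_0^{\kappa+\sigma}$ by a power of $n$, because $\kappa>1$. For some $\theta\in\Theta$, the sine or cosine has modulus at least $2^{-1/2}$. This proves ii). ∎

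The last lemma serves the upper bounds. We work under the assumptions of Theorem 2, so that $h=h_0$ and
$$h^\beta\le h^b=\varepsilon\asymp u^{|\rho|}\asymp(Nu)^{-1/2}.$$
From here on, $A\lesssim A'$ and $A=\widetilde O(A')$ both mean $|A|\le C\ell^CA'$. Put $s_0=\log(1/u)\le\ell$ and $\mu=h\ell^2$.

The estimator (1) is invariant under shifts of $Z$ and equivariant under positive rescaling. At the price of changing $L$, and of rescaling $\varphi$ by a bounded factor, we may assume that $\gamma(0)=1$ and $Q(s_0,0)=s_0$. By (M1), $Q(s,0)=s+O(\varepsilon)$ for $s\ge s_0-O(1)$.

**Lemma 7.** *Uniformly in $z\in[s_0-1,3\ell]$:*

*i) $|e^zS(z)-1|\lesssim h^\kappa+\varepsilon$;*

*ii) if $\mu\le\lambda\le1$, and $\phi$ is supported in a fixed interval $[-A,A]$ with derivatives of orders $0,\dots,p+1$ bounded by a constant, then*
$$\Big|\int\phi\Big(\frac{y-z}\lambda\Big)\big(S(y)-e^{-y}\big)\,dy\Big|\lesssim\lambda e^{-z}\big(\varepsilon+h^\beta\lambda^{\kappa-\beta}\big).$$

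**Proof.** We start with two observations.

Let $T_s(x)=\sum_{1\le|\nu|\le p}c_\nu(s)x^\nu$ be the Taylor polynomial at $0$ of $Q(s,\cdot)-Q(s,0)$. For $s\le4\ell$, (M3) shows that $c_\nu(s)=\widetilde O(1)$ and that the Taylor remainder is $\widetilde O(|x|^\beta)$. For $|x|\le h$ and $s_0-O(1)\le s\le4\ell$, we therefore have
$$Q(s,x)=s+T_s(x)+\widetilde O(\varepsilon),\qquad |Q(s,x)-s|\le\mu/2,\qquad |T_s(x)|\le\mu/2 .$$
Let $|s-z|\le(A+1)\lambda$ with $\lambda\le1$, and put $\varrho_\lambda=\lambda^{1/\max(1,\beta-\eta)}$. By (M2), on the ball of radius $\varrho_\lambda$,
$$|T_s-T_z|\lesssim\lambda\varrho_\lambda^\eta+\varrho_\lambda^\beta\lesssim\varrho_\lambda^\beta.$$
All norms on the polynomials of degree at most $p$ are equivalent, so
$$|c_\nu(s)-c_\nu(z)|\lesssim\varrho_\lambda^{\beta-|\nu|}\le\lambda^{\kappa-|\nu|}.\tag{10}$$

Second, suppose that $\lambda\ge h$ and $|\partial^\nu F|\lesssim\Lambda\lambda^{-|\nu|}$ on the window, for $1\le|\nu|\le p+1$. Taylor's formula, (A1) and (A3) give
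$$\Big|\sum_iW_iF(X_i)-F(0)\Big|\lesssim\Lambda\big(\varepsilon/\lambda+(h/\lambda)^\beta\big).\tag{11}$$
In particular, $\sum_iW_ie^{T_z(X_i)}=1+\widetilde O(\varepsilon)$.

i) For $|x|\le h$, the solution $s$ of $Q(s,x)=z$ lies within $\mu$ of $z$. By (10) with $\lambda=\mu$, we have $s=z-T_z(x)+\widetilde O(h^\kappa+\varepsilon)$. Thus
$$e^zP(Z>z|X=x)=e^{T_z(x)}+\widetilde O(h^\kappa+\varepsilon).$$
Summing against the $W_i$ gives i).

ii) Let $\Pi(y)=\int_{-\infty}^y\phi((t-z)/\lambda)\,dt$. Then
$$\int\phi\Big(\frac{y-z}\lambda\Big)P(Z>y|X=x)\,dy=\int_0^\infty\Pi(Q(s,x))e^{-s}ds.$$
If $Q(s,x)$ is replaced by $s+T_z(x)$, this integral becomes $e^{T_z(x)}\int\phi((y-z)/\lambda)e^{-y}dy$. By (11), its weighted sum is $\int\phi((y-z)/\lambda)e^{-y}dy+\widetilde O(\lambda e^{-z}\varepsilon)$.

It remains to bound the cost of the replacement. By monotonicity, $\Pi(Q(s,x))=\Pi(s+T_z(x))$ unless $|s-z|\le(A+1)\lambda$. On that range, set $R_s=T_s-T_z$. The difference is then $F_s(x)+\widetilde O(\varepsilon)$, where
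$$F_s(x)=R_s(x)\int_0^1\phi\Big(\frac{s-z+T_z(x)+tR_s(x)}\lambda\Big)dt .$$
By (10), $|\partial^\nu R_s|\lesssim\lambda^{\kappa-|\nu|}$ on the window for all $|\nu|\ge0$. The derivatives of the integral are $\widetilde O(\lambda^{-|\nu|})$. So (11) applies with $\Lambda=\lambda^\kappa$. Since $F_s(0)=0$, it gives
$$\Big|\sum_iW_iF_s(X_i)\Big|\lesssim\varepsilon+h^\beta\lambda^{\kappa-\beta}.$$
Integrating against $e^{-s}ds$ over $|s-z|\le(A+1)\lambda$ completes the proof. ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** i) Take $b=\beta$ in (4), and let $t=|\rho|^{-1}\log(1/\varepsilon)$. Choose an infinitely differentiable function $\psi$ supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Compare the laws given by
$$Q_0(s,x)=s,\qquad Q_1(s,x)=s+c\varepsilon\,\psi(x/h_0)(s-t)_+ .\tag{12}$$
For small $c$, both belong to $\mathcal P$. Indeed, (M1) holds because $\varepsilon\le e^{\rho s}$ for $s\le t$. Condition (M2) holds because $\varepsilon\le h_0$, and (M3) because $\varepsilon=h_0^\beta$.

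The two values of $\gamma(0)$ differ by $c\varepsilon$. By Lemma 1 and (4), the divergence between the two samples is at most $Cc^2nh_0^de^{-t}\varepsilon^2=Cc^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Any estimator thus errs by at least $c\varepsilon/2$ with probability at least $1/4$ under one of the two laws. This proves i).

ii) and iii). The case $b=\beta$ follows from i), and iii) with $\sigma\ge2$ follows from ii). We may therefore assume that $b<\beta$, and that either $b=2\kappa$, or $b=\kappa+\sigma$ with a weight of order $\sigma\in\{0,1\}$. In particular $\kappa<\beta$, so $\beta-\eta>1$.

Let $\delta=\varepsilon\ell^{-2}$, and suppose that (3) fails. Then, along a subsequence to which we restrict attention,
$$\sup_{P\in\mathcal P}P(|\widehat\gamma-\gamma(0)|>\delta)\to0.\tag{13}$$

*Step 1: the window cannot be small.* Consider (12) with the present $\varepsilon$ and with $\psi\equiv1$. Both laws belong to $\mathcal P$. The estimator only uses the covariates and the responses in the window. If $h\le h_0$, the divergence between these data under the two laws is at most $Cc^2Ne^{-t}\varepsilon^2\le Cc^2$. As in i), this contradicts (13). Hence $h>h_0$ eventually.

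Set
$$k=\varepsilon^{-2}\ell^3,\qquad s_1=\log(N/k).$$
Since $nh_0^d\le N\le n$, (4) shows that $s_1\asymp\ell$.

*Step 2: the weight must respond to the slope below the level $s_1$.* We claim that
$$\sup_{s_1-2\le t\le s_1}|I_t-1|\to0\quad\text{in probability}.\tag{14}$$
Let $t=t_n$ be a nonrandom point of this interval, and put $\delta'=\varepsilon\ell^{-7/4}$. On one probability space, define three samples of log-responses:
$$Z_i^0=E_i,\qquad Z_i^1=E_i+\delta'(E_i-t),\qquad Z_i^2=E_i+\delta'\min(E_i-t,0).$$
Denote the corresponding estimates by $\widehat\gamma^0$, $\widehat\gamma^1$ and $\widehat\gamma^2$. The first two laws belong to $\mathcal P$, with tail indices $1$ and $1+\delta'$.

After an affine change of variable, Lemma 1 applies to $Z^2$ and $Z^1$. The divergence between the data used by the estimator is at most
$$CNe^{-t}\delta'^2\le Ck\delta'^2=C\ell^{-1/2}\to0.$$
By (13), with probability tending to 1, we thus have both $|\widehat\gamma^0-1|\le\delta$ and $|\widehat\gamma^2-1-\delta'|\le\delta$.

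On the other hand, $Z_i^2$ is an increasing function of $Z_i^0$, with slope $1+\delta'$ below $t$ and slope 1 above $t$. Changing variables in (1) gives the exact identity
$$\widehat\gamma^2-\widehat\gamma^0=\delta'\int_{-\infty}^tG(\widehat S^0(z))\,dz .$$
Since $\delta/\delta'\to0$, this integral tends to 1 in probability. For the first sample, $S(z)=\min(1,e^{-z})$ and $\int_{-\infty}^tG(S(z))dz=I_t$. Lemma 2 now gives $I_t\to1$ in probability. The map $t\mapsto I_t$ is $K$-Lipschitz, so a finite grid yields (14).

Note that (14) concerns only $\Psi$, which is a function of the covariates. It therefore holds whatever the conditional law of $Y$.

*Step 3: the biases $\mathcal B_{j\theta}$ must be small.* Generate the samples from $P_\flat$ and $P_{j\theta}$ with the same pairs $(X_i,E_i)$. Their conditional survival functions coincide for $z\ge s_1$, and hence so do their functions $\widehat S$ and $S$.

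By (7) and $a/\lambda\to0$, both laws satisfy the assumptions of Lemma 2. Applying that lemma with $t=s_1$ gives
$$\widehat\gamma_{j\theta}-\widehat\gamma_\flat=\mathcal B_{j\theta}+O_P(k^{-1/2}).$$
By Lemma 5, both laws belong to $\mathcal P$ and have tail index 1. There are finitely many pairs $(j,\theta)$, so (13) implies
$$\max_{j\le J,\ \theta\in\Theta}|\mathcal B_{j\theta}|=O_P(\delta+k^{-1/2})=O_P(\varepsilon\ell^{-3/2}).\tag{15}$$

*Step 4: contradiction.* By Lemma 4, with probability tending to 1 there is an index $j\le J$ with $|m_j|\ge c_0$.

If $b=2\kappa$, Lemma 6 i) and (14) show that the maximum in (15) is at least $C^{-1}h_0^{2\kappa}/\ell=C^{-1}\varepsilon/\ell$, with probability tending to 1.

If $b=\kappa+\sigma$, recall that $\Psi$ has mass zero and is carried by $(0,u]$. Hence $I_t=0$ whenever $t\le\log(1/u)$, and (14) forces $\log(1/u)<s_1-2$ with probability tending to 1. By Lemma 6 ii), the maximum in (15) is then at least $C^{-1}\varepsilon\ell^{-1/2}$.

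Both conclusions contradict (15). ∎

**Proof of Theorem 2.** We keep the normalization made before Lemma 7. By (2), $\int G(e^{-z})dz=\int g=1$, so
$$\widehat\gamma-1=\int_{\mathbb R}\big[G(\widehat S(z))-G(e^{-z})\big]dz .$$
Let $\mathcal I=[s_0-1,3\ell]$. By Markov's inequality, it suffices to split this integral into terms whose conditional absolute means are $\widetilde O(\varepsilon)$, outside an event of uniformly vanishing probability.

i) *The complement of $\mathcal I$.* With probability $1-O(n^{-2})$, no log-response in the window exceeds $3\ell$. The integral over $z>3\ell$ is then at most $\int_{2\ell}^\infty|g|=O(n^{-3/2})$.

Let $S_0(z)=P(Z>z|X=0)$. By (M1), $\log S_0$ is Lipschitz. By (M3), it follows that $P(Z>z|X=x)=S_0(z)(1+o(1))$ uniformly in $|x|\le h$ and $z\le3\ell$.

For $z<s_0-1$, we thus have $G(e^{-z})=0$ and $S(z)-u\ge S_0(z)/2$. By (5) and Chebyshev's inequality,
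$$\mathbb E_X|G(\widehat S(z))|\le\frac C{NS_0(z)}.$$
Also $\widehat S(z)=1$ for $z<Q(0,0)-1$. The range $z<s_0-1$ therefore contributes $O(1/(Nu))=O(\varepsilon^2)$.

*The continuous part of $G$.* Write $G(y)=G_c(y)-g(0)\mathbb I\{y>u\}$, where $G_c(y)=G(\min(y,u))$. Since $|G_c'(y)|\le Cu^{-3/4}y^{-1/4}$ for $y>0$, and $G_c=0$ on $(-\infty,0]$,
$$|G_c(y')-G_c(y)|\le Cu^{-3/4}y^{-1/4}|y'-y|\qquad(y>0,\ y'\in\mathbb R).$$
Together with (5) and Lemma 7 i), this gives
$$\mathbb E_X\int_{\mathcal I}|G_c(\widehat S)-G_c(S)|\,dz\le C(Nu)^{-1/2}\le C\varepsilon,\tag{16}$$
$$\int_{\mathcal I}|G_c(S(z))-G_c(e^{-z})|\,dz\lesssim h^\kappa+\varepsilon.\tag{17}$$

*The case $\sigma=0$.* Here $b=\kappa$, so $h^\kappa=\varepsilon$. Only the jump of $G$ remains to be treated. On $\mathcal I$,
$$\mathbb E_X(\widehat S(z)-e^{-z})^2\lesssim u^2\varepsilon^2,\qquad |e^{-z}-u|\ge C^{-1}u\min(1,|z-s_0|).$$
Chebyshev's inequality, integrated as in Lemma 2, gives
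$$\mathbb E_X\int_{\mathcal I}\big|\mathbb I\{\widehat S(z)>u\}-\mathbb I\{e^{-z}>u\}\big|\,dz\lesssim\varepsilon.$$
With (16) and (17), this settles the case $\sigma=0$.

*The case $\sigma\ge1$.* Now $G=G_c$, and we must improve (17). By Lemma 3 and Lemma 7 i),
$$\int_{\mathcal I}\big[G(S(z))-G(e^{-z})\big]dz=-\int_{s_0}^{3\ell}g'(z-s_0)\,e^z\big(S(z)-e^{-z}\big)dz+\widetilde O(h^{2\kappa}+\varepsilon).$$
Put $\sigma'=\min(\sigma,2)$, so that $g'(v)=O(v^{\sigma'-1})$ near $0$. Split the last integral by a smooth partition of unity in $v=z-s_0$, with three kinds of pieces.

* One piece is supported in $0\le v\le4\mu$. By Lemma 7 i), it contributes $\widetilde O(h^{\kappa+\sigma'}+\varepsilon)$.
* There are $O(\ell)$ dyadic pieces, supported in $[\lambda/2,2\lambda]$ with $\mu\le\lambda\le1$. On such a piece, the test function is $e^{s_0}\lambda^{\sigma'-1}\phi(v/\lambda)$, with $\phi$ as in Lemma 7 ii). Its contribution is
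$$\widetilde O\big(\varepsilon+h^\beta\lambda^{\kappa+\sigma'-\beta}\big)=\widetilde O\big(\varepsilon+h^{\min(\beta,\kappa+\sigma')}\big).$$
* There are $O(\ell)$ pieces of unit scale in $v\ge1$. Each contributes $\widetilde O(\varepsilon)$, by Lemma 7 ii) with $\lambda=1$. Those cut by the endpoint $3\ell$ contribute $O(n^{-3/2})$, by the decay of $g'$.

Since $\kappa\le2$, we have $\min(\beta,\kappa+\sigma',2\kappa)=b_\sigma$. The total is thus $\widetilde O(\varepsilon)$, which proves i).

ii) Translating $\varphi$ does not change $\widetilde\gamma$. After a bounded translation, we may therefore assume that $\int e^t\varphi(t)dt=1$. The function $e^{-z}$ is then invariant under convolution with $\varphi$. Lemma 7 ii) with $\lambda=1$ and $b=\beta$ gives
$$|e^z(S*\varphi)(z)-1|\lesssim\varepsilon,\qquad z\in\mathcal I .$$
By Jensen's inequality and (5), the conditional variance of $(\widehat S*\varphi)(z)$ is at most $CS_0(z)/N$ for $z\le3\ell$.

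Moreover, $S*\varphi=(S_0*\varphi)(1+o(1))$ on that range. The function $S_0*\varphi$ is nonincreasing, is comparable to $S_0$, and equals $eu(1+o(1))$ at $s_0-1$.

The treatment of the complement of $\mathcal I$, the bounds (16) and (17), and the bound on the jump of $G$ therefore all apply to $\widehat S*\varphi$, with $\varepsilon$ in place of $h^\kappa+\varepsilon$. This proves ii). ∎
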